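\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,bm,cite}
\allowdisplaybreaks
\newcommand{\e}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\ag}{ag}
\DeclareMathOperator{\col}{col}
\newtheorem{assj}{Assumption}
\newtheorem{lemj}{Lemma}
\newtheorem{thmj}{Theorem}
\newtheorem{remj}{Remark}
\newtheorem{defnj}{Definition}
\newtheorem{prob}{Problem}
\newcommand{\pb}{\begin{IEEEproof}}
\newcommand{\pe}{\end{IEEEproof}}

\begin{document}
\title{Nash Equilibrium Seeking with Real-time Gradients:\\ How Many Stops Do Scalar-output Agents Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies Nash equilibrium seeking for $N$ agents with scalar outputs under real-time gradient feedback. An agent can evaluate its partial gradient only at its actual output, but against arbitrary virtual strategies of the others. We ask at how many positions, called stops, such measurements must be taken when storage, computation, and messages are not counted. For restricted strongly monotone games, we let the virtual players mix over the visited positions and show that $O(\sqrt{\kappa}\ln N)$ stops halve a known bound on the distance to the equilibrium. Here $\kappa$ is the ratio of the players' own curvature to the monotonicity modulus, and the coupling strength plays no role. The protocol applies to high-order agents with linearly parameterized unknown dynamics at any tracking speed. We then prove that no deterministic protocol improves the exponent $1/2$ in this class, already for polynomially many players. For strongly monotone Lipschitz games with condition number $\bar\kappa$, a randomized protocol needs only $\bar\kappa^{1/3}$ stops up to logarithmic factors, while deterministic protocols need $\Omega(\bar\kappa^{1/8})$ in the worst case. The exact exponent for this smaller class remains open.
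\end{abstract}

\section{Introduction}

Distributed Nash equilibrium seeking lets a network of selfish agents settle at an equilibrium through local measurements and local messages. Consensus-based gradient play is well understood for single integrators \cite{ye,gadjov} and has been carried over to agents with physical dynamics \cite{romano,tang}. For physical agents, changing a number in memory is cheap, whereas moving the plant to a new operating point is slow.

The embedded design of Tang and Yi \cite{tang} separates these two operations. Agent $i$ carries a virtual player with strategy $z_i$ and makes its output $y_i$ track it. When the cost $J_i$ is not known in closed form, the virtual player is driven by the real-time gradient $\nabla_iJ_i(y_i,z_{-i})$. Convergence is then proved for sufficiently fast trackers, by treating $y_i-z_i$ as a perturbation. A similar bandwidth condition appears in the recent work \cite{wen}. This gradient has a feature that the perturbation argument leaves unused: only its first argument is physical. Without moving, an agent can test its present output against any profile of the others.

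It is thus natural to ask how many positions the agents really have to visit. Existing complexity results give a partial answer. Let the pseudogradient be strongly monotone and Lipschitz with condition number $\bar\kappa$. If only its value is read at each visited profile, the extragradient method halves the error with $O(\bar\kappa)$ visits \cite{tseng}, and this is optimal for deterministic methods with many players \cite{zhang}. Square-root counts are known for the gradient part of an operator that is supplied as a sum of a convex gradient and a monotone remainder with separate oracles \cite{lan,kovalev,lee}. No such splitting is available here for a general game. The decoupled methods of \cite{zindari,luo} address the opposite cost model, in which changing one's own action is free and updating the opponents' actions is costly. To our knowledge, the complexity of the real-time gradient of \cite{tang} has not been studied.

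With this in mind, we count the stops at which measurements are taken and leave the virtual layer free of charge. All outputs are scalar, and the constants of the game class and an initial error bound are assumed known. Our contribution has three parts.
\begin{itemize}
\item For restricted strongly monotone games, a deterministic distributed protocol halves the error bound with $O(\sqrt\kappa\ln N)$ stops. The number $\kappa$ involves only each player's curvature in its own action, so the coupling may be nonlinear and arbitrarily strong. The protocol works for the agents of \cite{tang} without fast tracking.
\item In this class, the bound is optimal among deterministic protocols up to a logarithmic factor. The usual quadratic hard instances are of no use here, since two stops identify a quadratic game. We construct games whose equilibrium is hidden from entire hyperplanes of measurements.
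\item For strongly monotone Lipschitz games, a randomized protocol needs $\bar\kappa^{1/3}$ stops up to logarithmic factors. This is below even the square root familiar from accelerated minimization. For this class we prove a deterministic lower bound of order $\bar\kappa^{1/8}$, and we do not close the gap.
\end{itemize}

Section \ref{sec:pre} collects notation and standard facts, and Section \ref{sec:form} states the problem. The protocols and lower bounds are in Section \ref{sec:main}. Section \ref{sec:exam} works out an example, and Section \ref{sec:con} concludes.

\section{Preliminary}\label{sec:pre}

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $DH$ for the Jacobian of a map $H$, and $\col$ for stacking. The letter $C$ denotes positive absolute constants that may change from line to line. A map $F$ is $\mu$-strongly monotone if $(F(y)-F(y'))^\top(y-y')\ge\mu\|y-y'\|^2$ for all $y,y'$. We fix a smooth nonincreasing function $\omega\colon\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$.

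Let $\Pi$ be the projection onto a closed convex set, $\lambda>0$, and $b^+=\Pi(b-g/\lambda)$. Every $u$ in that set satisfies
\begin{align}\label{eq:proj}
g^\top(b^+-u)\le\frac{\lambda}{2}\big(\|b-u\|^2-\|b^+-u\|^2-\|b^+-b\|^2\big).
\end{align}

We need two facts on the Vapnik--Chervonenkis (VC) dimension \cite[Sec.~8.3]{vershynin}. First, if a class of sets has VC dimension $V$, then with probability at least $0.9$ the frequencies of all its members in an i.i.d.\ sample of size $N$ are within $C\sqrt{V/N}$ of their probabilities. Second, by the Sauer--Shelah lemma, the sets obtained by applying a fixed Boolean formula to $m$ half-spaces of $\R^d$ form a class of VC dimension at most $Cdm\ln(2m)$.

\section{Problem formulation}\label{sec:form}

As in \cite{tang}, consider $N\ge2$ agents
\begin{align}\label{sys:agent}
\dot x_{j,i}=x_{j+1,i}\quad(1\le j<n_i),\qquad \dot x_{n_i,i}=\theta_i^\top{\bm p}_i(x_i,t)+u_i,\qquad y_i=x_{1,i}\in\R .
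\end{align}
The constant vector $\theta_i$ is unknown. The known function ${\bm p}_i$ is continuous, locally Lipschitz in $x_i$, and bounded on bounded sets of $x_i$ uniformly in $t$. Agent $i$ has a cost $J_i(y_i,y_{-i})$. Put $F_i=\partial J_i/\partial y_i$ and $F=\col(F_1,\dots,F_N)$.

\begin{assj}\label{ass:game}
Each $J_i$ is twice continuously differentiable, and $0\le\partial F_i/\partial y_i\le\ell$. There is a point $y^*$ with $\|y^*\|\le R$ such that
\begin{align}\label{eq:rsm}
F(y)^\top(y-y^*)\ge\mu\|y-y^*\|^2\qquad\text{for all }y\in\R^N .
\end{align}
The constants $\ell,\mu,R>0$ and the number $N$ are known.
\end{assj}

Condition \eqref{eq:rsm} is called restricted strong monotonicity, see e.g.\ \cite{tatarenko}. It is the only part of strong monotonicity used in the convergence proofs of \cite{tang}. By continuity, it makes $y^*$ the unique zero of $F$ and hence the unique Nash equilibrium. We set $\kappa=\ell/\mu$. Testing \eqref{eq:rsm} along a coordinate line through $y^*$ shows that $\kappa\ge1$.

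\begin{assj}\label{ass:graph}
The communication digraph is strongly connected.
\end{assj}

\begin{defnj}\label{def:stop}
A \emph{stop} at a profile $y\in\R^N$ lets each agent $i$ record its \emph{slice} $F_i(y_i,\cdot)\colon\R^{N-1}\to\R$. A \emph{protocol with $n$ stops} selects profiles $y^1,\dots,y^n$, each depending on the slices recorded earlier, and then returns a profile $\hat y$. A randomized protocol may also use random numbers independent of the game.
\end{defnj}

\begin{prob}
Given $\delta\in(0,R)$, determine how many stops are needed to ensure $\|\hat y-y^*\|\le\delta$, and realize a protocol with few stops on the agents \eqref{sys:agent}.
\end{prob}

\begin{remj}
A slice is exactly what the real-time gradient of \cite{tang} can reveal while $y_i$ stays fixed. We charge nothing for evaluating, storing, or processing it, and nothing for messages. Our protocols use this freedom heavily, and their memory can be exponential in $N$. The results therefore concern the physical effort and say nothing about running time.
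\end{remj}

\section{Main Result}\label{sec:main}

We first design and analyze the deterministic protocol, then prove the lower bounds, and finally treat randomized protocols for strongly monotone games.

\subsection{Embedded design}

Suppose the agents have visited a grid of positions. Replacing a virtual profile by a grid point at distance $h$ perturbs the gradients to first order in $h$. The next lemma shows that the loss in \eqref{eq:rsm} is only of second order if the players round independently. Mixing between adjacent grid points has been used before to encode fixed-point problems as finite games \cite{babichenko}.

\begin{lemj}\label{lem:mix}
Suppose Assumption \ref{ass:game} holds. Let $X$ be a bounded random vector with independent components and mean $z$. Then
\begin{align*}
\E[F(X)]^\top(z-y^*)\ge\mu\|z-y^*\|^2-\ell\sum\nolimits_{i}\Var X_i .
\end{align*}
\end{lemj}
\pb
By \eqref{eq:rsm} and Jensen's inequality, $\E[F(X)^\top(X-y^*)]\ge\mu\|z-y^*\|^2$. Independence gives $\E[F_i(z_i,X_{-i})(X_i-z_i)]=0$. Hence
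\begin{align*}
\E[F_i(X)(X_i-z_i)]=\E[(F_i(X)-F_i(z_i,X_{-i}))(X_i-z_i)]\le\ell\Var X_i .
\end{align*}
Summing over $i$ and subtracting gives the claim.
\pe

The protocol runs in stages. A stage starts from a center $c$ and a radius $\rho$ with $\|c-y^*\|\le\rho$. Initially $c=0$ and $\rho=R$. Put $\eta=1/(4\sqrt\kappa)$ and $J=\lceil\eta^{-1}\operatorname{arsinh}\sqrt N\rceil$.

\emph{Physical step.} Agent $i$ visits the $2J+1$ nodes
\begin{align}\label{eq:nodes}
c_i+\frac{\rho}{\sqrt N}\sinh(j\eta),\qquad |j|\le J .
\end{align}
As soon as its output is within $\rho/(32\kappa\sqrt N)$ of the current node, it records its slice at all combinations of the other agents' nodes and heads for the next node. This gives a table of $F_i$ on the product grid with errors at most $\mu\rho/(32\sqrt N)$.

\emph{Virtual step.} Let $\Omega$ be the box spanned by the grid. For $z\in\Omega$, let $X$ have independent components, where $X_i$ has mean $z_i$ and is supported on the two nodes enclosing $z_i$. Let $\tilde F_i(z)$ be the expectation of agent $i$'s table entry at $X$. This is a finite sum, so no random numbers are drawn. Let $B^2$ be the sum over $i$ of the largest squared entry in table $i$. Starting from $z=c$, the virtual players perform $\lceil2/(\gamma\mu)\rceil$ iterations of
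\begin{align}\label{sys:virtual}
z^+=\Pi_\Omega\big(z-\gamma\tilde F(z)\big),\qquad \gamma=\frac{\mu\rho^2}{8B^2+2\mu^2\rho^2}.
\end{align}
The last iterate is the next center, and $\rho$ is halved.

Agent $i$ computes the $i$-th component of \eqref{sys:virtual} from its own table. Under Assumption \ref{ass:graph}, the components of $z$, the summands of $B^2$, and the completion signals reach every agent after at most $N-1$ relays. After $\lceil\log_2(R/\delta)\rceil$ stages, the center is returned as $\hat y$ and becomes the final reference.

To move toward its current reference $y_i^{\rm r}$, agent $i$ uses the tracker of \cite{tang}:
\begin{align}\label{ctr}
u_i=-\hat\theta_i^\top{\bm p}_i+\e^{-n_i}k_i^\top\hat x_i,\qquad
\dot{\hat\theta}_i={\bm p}_ib_i^\top P_i\hat x_i,\qquad
\hat x_i=\col(y_i-y_i^{\rm r},\e x_{2,i},\dots,\e^{n_i-1}x_{n_i,i}).
\end{align}
Here $b_i=\col(0,\dots,0,1)$, the companion matrix $A_i$ with last row $k_i^\top$ is Hurwitz, and $A_i^\top P_i+P_iA_i=-2I$.

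\subsection{Solvability Analysis}

\begin{thmj}\label{thm:upper}
Suppose Assumptions \ref{ass:game} and \ref{ass:graph} hold. The above protocol makes at most
\begin{align*}
\big(4\sqrt\kappa\,\ln(4N+2)+3\big)\,\lceil\log_2(R/\delta)\rceil
\end{align*}
stops and returns $\hat y$ with $\|\hat y-y^*\|\le\delta$. For the agents \eqref{sys:agent} under \eqref{ctr} with any $\e>0$, all stops are completed in finite time, all trajectories are bounded, and $y(t)\to\hat y$.
\end{thmj}
\pb
The count follows from $\operatorname{arsinh}\sqrt N=\ln(\sqrt N+\sqrt{N+1})\le\frac12\ln(4N+2)$.

Consider a stage with $\|c-y^*\|\le\rho$. Since $\sinh(J\eta)\ge\sqrt N$, we have $y^*\in\Omega$. Since $\cosh s\le e^{|s-s'|}\cosh s'$, the two nodes enclosing $z_i$ are at most $\eta e^\eta((z_i-c_i)^2+\rho^2/N)^{1/2}$ apart. Put $V=\|z-y^*\|^2$. Using $e^{2\eta}<2$, we get
\begin{align*}
\ell\sum\nolimits_i\Var X_i\le\frac{\ell\eta^2e^{2\eta}}{4}\big(\|z-c\|^2+\rho^2\big)\le\frac{\mu}{32}(2V+3\rho^2).
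\end{align*}
Moreover, $\|\tilde F(z)-\E F(X)\|\le\mu\rho/32$. Lemma \ref{lem:mix} then gives
\begin{align*}
\tilde F(z)^\top(z-y^*)\ge\mu V-\frac{\mu}{32}(2V+3\rho^2)-\frac{\mu}{64}(V+\rho^2)\ge\frac{\mu}{8}(7V-\rho^2).
\end{align*}
We also have $\|\tilde F\|\le B$, $\gamma B^2\le\mu\rho^2/8$, and $\gamma\mu\le1/2$. Hence, along \eqref{sys:virtual},
\begin{align*}
V^+\le\Big(1-\frac74\gamma\mu\Big)V+\frac38\gamma\mu\rho^2 .
\end{align*}
The last iterate satisfies $V\le(e^{-7/2}+3/14)\rho^2<\rho^2/4$. Induction over the stages gives $\|\hat y-y^*\|\le\delta$.

While the reference is constant, the function $\hat x_i^\top P_i\hat x_i+\e^{n_i-1}\|\theta_i-\hat\theta_i\|^2$ of \cite{tang} has derivative $-2\|\hat x_i\|^2/\e$. If the reference were held forever, $\hat x_i$ would be bounded and square integrable with a bounded derivative, and so $\hat x_i\to0$ by Barbalat's lemma. Thus each node is reached within its tolerance in finite time. There are finitely many reference changes, and the same argument applied to the final reference completes the proof.
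\pe

\begin{remj}
In contrast with \cite[Thm.~2]{tang}, no restriction is placed on $\e$, and $F$ need not be globally Lipschitz. The price is the memory for the tables, the knowledge of $R$, and an accuracy fixed in advance.
\end{remj}

\subsection{Optimality Analysis}

We prove lower bounds both under Assumption \ref{ass:game} and under the following stronger condition, which is the one imposed on $F$ in \cite{tang}.

\begin{assj}\label{ass:mono}
The map $F$ is $\mu$-strongly monotone and $l$-Lipschitz, with $l$ known.
\end{assj}

In this case we write $\bar\kappa=l/\mu$. One may always take $\ell=l$.

\begin{thmj}\label{thm:lower}
There is an absolute constant $C$ such that, for every $n\ge2$, some $N\le n^C$ has the following property. Fix $\mu,R>0$ and any deterministic protocol with $n$ stops for $N$ players.
\begin{itemize}
\item[1)] If $\kappa\ge C$, there is a game satisfying Assumption \ref{ass:game}, with $F$ even $\ell$-Lipschitz, on which $\|\hat y-y^*\|\ge R\exp(-Cn/\sqrt\kappa)$.
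\item[2)] If $\bar\kappa\ge Cn^8$, there is a game satisfying Assumptions \ref{ass:game} and \ref{ass:mono} with $\ell=l$ on which $\|\hat y-y^*\|\ge R/3$.
\end{itemize}
\end{thmj}

Part 1) shows that $\Omega(\sqrt\kappa\ln(R/\delta))$ stops are necessary for a number of players polynomial in this quantity. Thus Theorem \ref{thm:upper} loses only the logarithm of that quantity.

In this subsection only, $\R^N$ carries the inner product $\langle z,z'\rangle=z^\top z'/N$ and its norm $\|\cdot\|$. This changes neither the monotonicity and Lipschitz constants nor ratios of distances. The Euclidean norm of an auxiliary space $\R^d$ is written $|\cdot|$. For a matrix $A\in\R^{N\times d}$ with rows $a_i^\top$, put $A^*=A^\top/N$ and
\begin{align*}
\ag_h(v,y)=\frac1N\#\{i\colon|a_i^\top v-y_i|\le h\}.
\end{align*}

The equilibrium will lie in or near the range of $A$. The first lemma says that a stop can agree with $Av$ in many coordinates only if $v$ is close to a small subspace. It is a real-valued analogue of list-decoding bounds for random linear codes \cite{guruswami}.

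\begin{lemj}\label{lem:code}
For every $n\ge2$, there are integers $L,N\le n^C$ and a matrix $A\in\R^{N\times d}$ with $d=n^2L+2n$ and $A^*A=I$ such that:
\begin{itemize}
\item[a)] $|a_i|^2\le N/2$ for all $i$, and for each unit vector $u$ at least $0.7N$ indices satisfy $|a_i^\top u|\ge1/6$;
\item[b)] for all $y\in\R^N$ and $h,D>0$, there is a subspace $U(y,h,D)\subset\R^d$ of dimension at most $L$ such that
\begin{align*}
\dist(v,U(y,h,D))\ge D\quad\Longrightarrow\quad\ag_h(v,y)\le\frac{24h}{D}+\frac1{16n}.
\end{align*}
\end{itemize}
\end{lemj}
\pb
Let $L$ be a large constant multiple of $n^3$, and draw the $a_i$ independently from the standard Gaussian law. Given $v_1,\dots,v_L\in\R^d$ and $h,\alpha>0$, let $\mathcal B$ be the set of $a\in\R^d$ for which some $m$ satisfies $|a^\top(v_{m'}-v_m)|\le2h$ for at least $\alpha L/2$ indices $m'>m$. Each such set arises from at most $L^2$ half-spaces through one of at most $L$ Boolean formulas. These sets therefore form a class of VC dimension polynomial in $n$. For $N$ a large enough polynomial in $n$, we can thus fix a sample in which all of them, and all slabs, have frequencies within $1/(128n)$ of their Gaussian measures. By standard Gaussian concentration, we may also require $|a_i|^2\le N/4$ and $\frac12I\le\Sigma\le2I$, where $\Sigma=\frac1N\sum_ia_ia_i^\top$.

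Fix $y,h,D$ and put $\alpha=16h/D+1/(16n)$. Suppose each of $v_1,\dots,v_L$ is at distance at least $D$ from the span of its predecessors. For a Gaussian vector $a$, conditionally on $a^\top v_1,\dots,a^\top v_{m'-1}$, the variable $a^\top v_{m'}$ is Gaussian with standard deviation at least $D$. The event $|a^\top(v_{m'}-v_m)|\le2h$ therefore has conditional probability at most $2h/D\le\alpha/8$. By the Azuma--Hoeffding inequality and a union bound over $m$, the measure of $\mathcal B$ is at most $Le^{-\alpha^2L/4}\le1/(128n)$. Its frequency is then at most $\alpha/4$.

If $a_i\notin\mathcal B$, at most $1+\alpha L/2$ indices $m$ satisfy $|a_i^\top v_m-y_i|\le h$, as one sees by comparing them with the first such index. Hence
\begin{align*}
\frac1L\sum\nolimits_m\ag_h(v_m,y)\le\frac\alpha4+\frac\alpha2+\frac1L<\alpha .
\end{align*}
Now select vectors with $\ag_h(v,y)>\alpha$ one by one, each at distance at least $D$ from the span of the earlier ones. The selection must end before $L$ vectors are found. If $U$ is their span, then $\dist(v,U)\ge D$ implies $\ag_h(v,y)\le\alpha$.

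A standard Gaussian variable exceeds $1/4$ in modulus with probability above $0.8$. So, for each unit $u$, at least $0.7N$ indices have $|a_i^\top u|\ge1/4$. Finally, replace $a_i$ by $\Sigma^{-1/2}a_i$ and $U$ by $\Sigma^{1/2}U$. This gives $A^*A=I$ and distorts lengths by at most $\sqrt2$, which yields a) and b).
\pe

From now on we write each $z\in\R^N$ as $z=Av+w$ with $v=A^*z$. Then $A^*w=0$ and $\|z\|^2=|v|^2+\|w\|^2$. The second lemma realizes a prescribed force on $v$ using only those players who are away from their earlier stops.

\begin{lemj}\label{lem:hide}
Let $y^1,\dots,y^m\in\R^N$ with $m\ge0$, and let $h,G>0$. Let $K\subset\R^d$ be a closed set on which $\sum_j\ag_h(v,y^j)\le1/8$. Let $g\colon\R^d\to\R^d$ be smooth with $|g|\le G$ on $K$, and let $\psi\ge0$ be smooth and supported in $K$. Put $\zeta(w)=\omega(128\|w\|^2/h^2)$. Then there is a smooth map $H\colon\R^N\to\R^N$ such that $H_i(z)=0$ whenever $z_i\in\{y_i^1,\dots,y_i^m\}$, and
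\begin{align}\label{eq:hide}
A^*H=\zeta\psi g,\qquad\|H\|\le C\psi|g|,\qquad\|DH\|\le C\psi\Big(\frac Gh+\|Dg\|\Big)+C|\nabla\psi|\,|g| .
\end{align}
Here $\psi$, $g$, and their derivatives are evaluated at $v$.
\end{lemj}
\pb
Choose smooth functions $\chi_i\colon\R\to[0,1]$ with $|\chi_i'|\le C/h$ that vanish at $y_i^1,\dots,y_i^m$ and equal $1$ at distance at least $h/2$ from these points. The product $\zeta\psi$ is supported in $\mathcal S=\{z\colon v\in K,\ \|w\|\le h/8\}$. On $\mathcal S$, at most $N/16$ indices have $|w_i|>h/2$. Hence $\chi_i(z_i)=1$ for all but $3N/16$ indices.

For $|\xi|\le1$, at most $N/16$ indices have $|a_i^\top\xi|>4$. Together with Lemma \ref{lem:code}a), this shows that for $z\in\mathcal S$ the convex function
\begin{align*}
\Phi_z(\xi)=\frac1N\sum\nolimits_i\chi_i(z_i)\ln\cosh(a_i^\top\xi)
\end{align*}
has Hessian at least $\gamma_0I$ on the unit ball, where $\gamma_0=0.45/(36\cosh^24)$. The function $\Phi_z(\xi)-\frac{\gamma_0}{4G}g(v)^\top\xi$ vanishes at $0$ and is positive on the unit sphere. It therefore has a unique minimizer $\xi(z)$, which lies inside the ball and satisfies $|\xi(z)|\le|g(v)|/(4G)$.

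By the implicit function theorem, $\xi$ is smooth near $\mathcal S$. Differentiating the equation $\nabla\Phi_z(\xi)=\frac{\gamma_0}{4G}g(v)$ and using $|\tanh|\le1$ gives $\|D\xi\|\le C(1/h+\|Dg\|/G)$ on $\mathcal S$. Define
\begin{align*}
H_i(z)=\frac{4G}{\gamma_0}\,\zeta(w)\psi(v)\,\chi_i(z_i)\tanh\big(a_i^\top\xi(z)\big),
\end{align*}
extended by zero outside $\mathcal S$. The equation for $\xi$ gives $A^*H=\zeta\psi g$. The two bounds follow from $|\tanh s|\le\min\{1,|s|\}$, $\|A\xi\|=|\xi|$, and the product rule.
\pe

\begin{IEEEproof}[Proof of Theorem \ref{thm:lower}]
We build $F$ while the protocol runs, following the resisting-oracle method of \cite{nemirovsky}. The costs are then $J_i(y)=\int_0^{y_i}F_i(s,y_{-i})\,{\rm d}s$. By scaling $F$ and its argument, it suffices to treat $\mu=1/2$ and one convenient value of $R$.

\emph{Part 1), the virtual forces.} Take $R=1$ and an integer $T\ge2$. Put $R_k^2=(1-1/T)^k$ and $r_k^2=R_{k-1}^2-R_k^2=R_{k-1}^2/T$. For orthonormal vectors $e_1,\dots,e_{n+1}\in\R^d$ to be chosen, let $\Pi_k$ be the projection onto the span of $e_1,\dots,e_k$, and let
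\begin{align*}
c_k=\sum\nolimits_{j\le k}r_je_j,\qquad v^*=c_n\pm R_ne_{n+1}.
\end{align*}
Then $|v^*-c_k|=R_k$ and $\Pi_k(v^*-c_k)=0$ for $0\le k\le n$. For these $k$, define
\begin{align*}
Q_k=16T|\Pi_k(v-c_k)|^2+|v-c_k|^2,\qquad s_k=Q_k/R_k^2-2,\qquad g_k=16T\,\Pi_k(v-c_k)+2(v-c_k),
\end{align*}
and put $g_{n+1}=v-v^*$. With $v_k=e_k^\top v$, we have $Q_k-Q_{k-1}=(16T+1)(v_k-r_k)^2-v_k^2\ge-2r_k^2$. Equivalently, $R_k^2s_k\ge R_{k-1}^2s_{k-1}$. It follows that $\omega(s_k)$ is nonincreasing in $k$, and that at most $T+1$ indices have $s_k\in[1,2]$. Hence the functions
\begin{align*}
\psi_0=1-\omega(s_0),\qquad\psi_k=\omega(s_{k-1})-\omega(s_k)\quad(1\le k\le n),\qquad\psi_{n+1}=\omega(s_n)
\end{align*}
are nonnegative and sum to one. We claim that on the support of $\psi_k$,
\begin{align}\label{eq:gk}
g_k^\top(v-v^*)\ge|v-v^*|^2,\qquad|g_k|\le CT|v-v^*| .
\end{align}
This is clear for $k=n+1$. For $k\le n$, we have $Q_k\ge3R_k^2$ there. The first inequality follows from the identity $g_k^\top(v-v^*)=Q_k-R_k^2+|v-v^*|^2$. The second follows because $Q_k\le(16T+2)|v-v^*|^2+2R_k^2$, so that $R_k^2\le(16T+2)|v-v^*|^2$.

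For $k\ge1$, the function $\psi_k$ is supported in $K_k=\{v\colon s_{k-1}\le2\}$. On this set,
\begin{align}\label{eq:Kk}
|\Pi_{k-1}(v-c_{k-1})|\le r_k/2,\qquad|v-v^*|\le3R_{k-1},\qquad|g_k|\le CTR_{k-1}.
\end{align}

\emph{Part 1), the answers.} For $1\le k\le n+1$ and $1\le j<k$, put
\begin{align*}
h_k=\frac{R_{k-1}}{2500T},\qquad D_{jk}=\frac12\big(R_{j-1}^2-R_{k-1}^2\big)^{1/2}.
\end{align*}
When the protocol announces $y^j$, let $U_j=\sum_{k>j}U(y^j,h_k,D_{jk})$. Choose $e_j$ orthogonal to $U_1,\dots,U_j$ and to $e_1,\dots,e_{j-1}$. After the last stop, choose $e_{n+1}$ orthogonal to all these subspaces and vectors. The value of $d$ leaves enough room.

Let $v\in K_k$ and $j<k$. Projecting onto $e_j,\dots,e_{k-1}$ and using \eqref{eq:Kk} gives $\dist(v,U_j)\ge2D_{jk}-r_k/2\ge D_{jk}$. Also, $D_{jk}\ge\frac12R_{k-1}(e^{(k-j)/T}-1)^{1/2}$ and $\int_0^\infty(e^s-1)^{-1/2}{\rm d}s=\pi$. Lemma \ref{lem:code}b) thus gives
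\begin{align*}
\sum\nolimits_{j<k}\ag_{h_k}(v,y^j)\le\frac{48\pi Th_k}{R_{k-1}}+\frac1{16}\le\frac18 .
\end{align*}
So Lemma \ref{lem:hide} applies to $y^1,\dots,y^{k-1}$, $h_k$, $K_k$, $g_k$, and $\psi_k$, with $G=CTR_{k-1}$. Call the resulting map $H^k$ and its cutoff $\zeta_k$. Put $H^0=\psi_0Ag_0$, $\zeta_0=1$, and
\begin{align*}
F(z)=Mw+\sum\nolimits_{k=0}^{n+1}H^k(z),
\end{align*}
where $M$ is a large constant multiple of $T^2$.

The $j$-th stop is answered with the slices of $Mw+H^0+\dots+H^j$, which depends only on choices already made. These are the true slices of $F$, because $H_i^k$ vanishes on the hyperplane $z_i=y_i^j$ for every $k>j$. The sign in $v^*$ enters only through $H^{n+1}$. Hence both signs lead to the same $\hat y$.

\emph{Part 1), verification.} First, $\sum_k\|DH^k\|\le CT^2$. Indeed, $\|DH^0\|\le C$. The terms proportional to $\psi_k$ in \eqref{eq:hide} sum to at most $CT^2$, because $\sum_k\psi_k=1$. At any $v$, at most $2T+2$ indices $k\ge1$ have $\nabla\psi_k\ne0$, and for them $|\nabla\psi_k|\le C\sqrt T/R_{k-1}$. These indices satisfy $|g_k|\le C\sqrt TR_{k-1}$, except possibly for the single one with $s_{k-1}\le2<s_k$, for which we use \eqref{eq:Kk}. The remaining terms therefore also sum to at most $CT^2$.

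Consequently, $F$ is $2M$-Lipschitz. Lemma \ref{lem:code}a) gives $\partial F_i/\partial z_i\ge M(1-|a_i|^2/N)-CT^2>0$.

Next, let $y^*=Av^*$. If $\psi_k>0$ and $\zeta_k<1$, then $\|w\|\ge h_k/12$, and \eqref{eq:Kk} gives $|v-v^*|\le CT\|w\|$. Together with \eqref{eq:hide} and \eqref{eq:gk}, this yields
\begin{align*}
\langle F(z),z-y^*\rangle&=M\|w\|^2+\sum\nolimits_k\big(\zeta_k\psi_kg_k^\top(v-v^*)+\langle H^k,w\rangle\big)\\
&\ge|v-v^*|^2-CT|v-v^*|\,\|w\|+(M-CT^2)\|w\|^2\ \ge\ \tfrac12\|z-y^*\|^2 .
\end{align*}
Thus both games belong to the required class if $4M\le\kappa$. This allows $T\ge\sqrt\kappa/C$. Their equilibria are $2R_n$ apart, so on one of them the error is at least $R_n\ge e^{-n/T}$.

\emph{Part 2).} We hide a convex chain with dead zones, of the kind used in \cite{woodworth}. Put $\beta=1/(8n)$, $h=\beta/(768n)$, and $U_j=U(y^j,h,\beta/2)$. Choose orthonormal $e_1,\dots,e_{2n}$ as before, with $e_k$ orthogonal to $U_j$ for $j\le\min\{k,n\}$. With $v_k=e_k^\top v$, $v_0=1$, and $e_0=0$, define for $1\le k\le2n$
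\begin{align*}
\psi_k=1-\omega\big((v_{k-1}-v_k)/\beta\big),\qquad g_k=3n(e_{k-1}-e_k),\qquad K_k=\{v\colon v_{k-1}-v_k\ge\beta\}.
\end{align*}
Then $\psi_kg_k$ is the gradient of $\phi(v_{k-1}-v_k)$, where $\phi$ is convex and $\phi'(s)=3n(1-\omega(s/\beta))$. For $v\in K_k$ and each stop $j<k$, we have $\dist(v,U_j)\ge\beta/2$. The agreements with these stops thus sum to at most $1/8$, and Lemma \ref{lem:hide} gives maps $H^k$ with a common cutoff $\zeta$. Their sum $H$ satisfies $\|H\|\le Cn^2$ and $\|DH\|\le\Lambda$, where $\Lambda$ is a large constant multiple of $n^4$. Put
\begin{align*}
F(z)=4\Lambda^2w+Av+H(z).
\end{align*}
The stops are answered as in Part 1). Reversing the signs of $e_{n+1},\dots,e_{2n}$ changes no answer.

Take a direction $Au+w'$ with $A^*w'=0$. Moving along $Au$ leaves $\zeta$ unchanged, so $\langle Au,(DH)Au\rangle\ge0$ by \eqref{eq:hide} and convexity. The quadratic form of $DF$ in this direction is therefore at least
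\begin{align*}
|u|^2-2\Lambda|u|\,\|w'\|+(4\Lambda^2-\Lambda)\|w'\|^2\ge\tfrac12\big(|u|^2+\|w'\|^2\big).
\end{align*}
Hence $F$ is $\frac12$-strongly monotone and $Cn^8$-Lipschitz.

At the zero of $F$, we have $\|w\|\le\|H\|/(4\Lambda^2)\le h/12$, so $\zeta=1$. There $v$ minimizes $\frac12|v|^2+\sum_k\phi(v_{k-1}-v_k)$. This minimizer lies in the span of the $e_k$. It has $0\le v_k\le1$, since clipping the $v_k$ to $[0,1]$ increases no term. Stationarity gives $\phi'(v_{k-1}-v_k)=\sum_{m\ge k}v_m\le2n$. Thus $v_{k-1}-v_k<2\beta$, and every $v_k$ exceeds $1/2$. The two equilibria have norm at most $R=\frac32\sqrt n$ and are at least $\sqrt n$ apart. On one of the two games the error is at least $R/3$.
\end{IEEEproof}

\subsection{Randomized Extension}

The protocol of Theorem \ref{thm:upper} reads the slices only on the product grid. Under Assumption \ref{ass:mono}, the rest of each slice lets us interpolate $F$ along rays from the center. Random stops then remove the interpolation bias. The next result is stated in the model of Definition \ref{def:stop}, with exact stops and pooled slices.

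\begin{thmj}\label{thm:random}
Suppose Assumptions \ref{ass:game} and \ref{ass:mono} hold. There is a randomized protocol that makes at most
\begin{align*}
C\bar\kappa^{1/3}\ln^3(2N\bar\kappa R/\delta)
\end{align*}
stops and returns $\hat y$ with $\E\|\hat y-y^*\|^2\le\delta^2$.
\end{thmj}

The proof rests on the fact that a monotone Lipschitz map is nearly affine on a segment along which it increases little. We need a coordinatewise maximal form, since different players meet their nodes at different points of a ray. The midpoint estimate below is an instance of the transportation formula for enlargements of monotone operators \cite{burachik}.

\begin{lemj}\label{lem:ray}
Let $F$ be monotone and $l$-Lipschitz. For $c,z\in\R^N$, put $f(\tau)=F(c+\tau z)$ and $\phi(\tau)=z^\top f(\tau)$. Let $\bar f$ be the affine function that agrees with $f$ at $\tau_0<\tau_1$. Then
\begin{align*}
\sum\nolimits_i\max_{[\tau_0,\tau_1]}|f_i-\bar f_i|^2\le12\,l\,(\tau_1-\tau_0)\big(\phi(\tau_1)-\phi(\tau_0)\big).
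\end{align*}
\end{lemj}
\pb
Put $S=(\tau_1-\tau_0)(\phi(\tau_1)-\phi(\tau_0))$, $\bar\tau=(\tau_0+\tau_1)/2$, and $e=\bar f(\bar\tau)-f(\bar\tau)$. Let $y=c+\bar\tau z+e/(2l)$, so that $\|F(y)-f(\bar\tau)\|\le\|e\|/2$. Averaging the monotonicity inequalities between $y$ and the two endpoints gives
\begin{align*}
0\le\frac{1}{2l}\big(F(y)-\bar f(\bar\tau)\big)^\top e+\frac S4\le-\frac{\|e\|^2}{4l}+\frac S4 .
\end{align*}
Hence $\|e\|^2\le lS$. Apply this estimate to each of the $2^k$ dyadic subintervals of level $k$. The increments of $\phi$ telescope, so the squared norms of the midpoint defects sum to at most $2^{-k}lS$. If $f^k$ is the piecewise affine interpolant of level $k$, it follows that $\sum_i\max|f_i^{k+1}-f_i^k|^2\le2^{-k}lS$. Since $f^0=\bar f$ and $f^k\to f$ uniformly, Minkowski's inequality and $(\sum_{k\ge0}2^{-k/2})^2<12$ finish the proof.
\pe

\begin{IEEEproof}[Proof of Theorem \ref{thm:random}]
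Let $\mathcal Y$ be the ball of radius $R$ about the origin, and let $\Gamma(c)=\max_{y\in\mathcal Y}F(y)^\top(c-y)$. Taking $y=(c+y^*)/2$ shows that $\Gamma(c)\ge\mu\|c-y^*\|^2/4$ for $c\in\mathcal Y$. Also, $\Gamma(0)\le2lR^2$. Set
\begin{align*}
\nu=8\ln\Big(1+\frac{66\bar\kappa R^2}{\delta^2}\Big)>32,\quad
\eta=\frac{1}{\nu\bar\kappa^{1/3}},\quad
h=\frac{\eta\delta}{\sqrt{N\bar\kappa}},\quad
\lambda=900\mu\bar\kappa^{1/3},\quad
m=\Big\lceil\frac{100\lambda}{\mu}\Big\rceil .
\end{align*}
We describe one stage with center $c\in\mathcal Y$. The number $\mathcal E=\Gamma(c)+\mu\delta^2/8$ is used only in the analysis.

\emph{Interpolation.} Agent $i$ stops at $c_i\pm h(1+\eta)^j$ for $j=0,1,\dots$, until the offset exceeds $2R$. For $z\in\mathcal Y-c$, define $\hat F_i(z)$ from these slices as follows. If $|z_i|\ge h$, choose $\tau_-\le1\le\tau_+$ such that $c_i+\tau_\pm z_i$ are consecutive nodes, and interpolate the two values $F_i(c+\tau_\pm z)$ linearly at $\tau=1$. If $|z_i|<h$, interpolate in the $i$-th coordinate alone between $c_i-h$ and $c_i+h$, which causes an error of at most $lh$. The map $\hat F$ is continuous.

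Put $\Delta(z)=F(c+z)-\hat F(z)$. For $\tau\in[7/8,1]$, the ray parameters used to compute $\hat F(\tau z)$ lie in $[\tau-\eta,\tau+\eta]$. The error of each such interpolation is at most $2\max|f_i-\bar f_i|$ on that interval. Lemma \ref{lem:ray} gives
\begin{align}\label{eq:pointwise}
\|\Delta(\tau z)\|^2\le96\,l\eta\big(\phi(\tau+\eta)-\phi(\tau-\eta)\big)+Nl^2h^2 .
\end{align}

\emph{Variance bound.} Let $\tau$ be random with density $q(\tau)\propto e^{-\nu\tau}$ on $[7/8,1]$, and put $\bar F(z)=\E_\tau F(c+\tau z)$. The definition of $\Gamma$ gives
\begin{align}\label{eq:philow}
\tau\phi(\tau)\ge-\mathcal E\qquad(0\le\tau\le1).
\end{align}
Hence $\varphi=\phi+2\mathcal E$ is nonnegative and nondecreasing on $[1/2,\infty)$. Since $\phi(2)\le8lR^2$ and $q(1)=\nu/(e^{\nu/8}-1)$, we have $q(1)\varphi(2)\le\nu\mathcal E$. Shifting the variable of integration then gives
\begin{align*}
\E_\tau\varphi(\tau+\eta)\le e^{\nu\eta}\big(\E_\tau\varphi(\tau)+\nu\eta\mathcal E\big),\qquad
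\E_\tau\varphi(\tau-\eta)\ge e^{-\nu\eta}\,\E_\tau\varphi(\tau)-\nu\eta\mathcal E .
\end{align*}
As $\nu\eta\le1$, the difference of the left sides is at most $\nu\eta(3\E_\tau\varphi(\tau)+4\mathcal E)=\nu\eta(3z^\top\bar F(z)+10\mathcal E)$. Substituting this in \eqref{eq:pointwise} and using $Nl^2h^2\le8l\eta^2\mathcal E$, we obtain
\begin{align}\label{eq:var}
\E_\tau\|\Delta(\tau z)\|^2\le288\,l\nu\eta^2\big(z^\top\bar F(z)+4\mathcal E\big)\le\frac{\lambda}{100}\big(z^\top\bar F(z)+4\mathcal E\big).
\end{align}

\emph{Random stops.} We use the interpolant as the prediction in an optimistic gradient step \cite{rakhlin}. Let $\Pi$ be the projection onto $\mathcal Y-c$, and let $b^0=0$. For $k=0,\dots,m-1$, let $z^k$ be the lexicographically first solution of
\begin{align*}
z^k=\Pi\big(b^k-\lambda^{-1}\E_\tau\hat F(\tau z^k)\big).
\end{align*}
A solution exists by Brouwer's theorem, and finding it needs no stop. Draw an independent $\tau_k$ with density $q$, stop at $c+\tau_kz^k$, and set
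\begin{align*}
\Delta^k=\Delta(\tau_kz^k),\qquad g^k=\E_\tau\hat F(\tau z^k)+\Delta^k,\qquad b^{k+1}=\Pi(b^k-g^k/\lambda).
\end{align*}
Apply \eqref{eq:proj} to $b^{k+1}$ with test point $u\in\mathcal Y-c$, and to $z^k$ with test point $b^{k+1}$. Adding the two and applying Young's inequality to $(\Delta^k)^\top(z^k-b^{k+1})$ gives
\begin{align*}
(g^k)^\top(z^k-u)\le\frac\lambda2\big(\|b^k-u\|^2-\|b^{k+1}-u\|^2\big)+\frac{\|\Delta^k\|^2}{2\lambda}.
\end{align*}
The vectors $\xi^k=\bar F(z^k)-g^k$ are martingale differences with $\E\|\xi^k\|^2\le\E\|\Delta^k\|^2$. Summing over $k$ and using Young's inequality once more, we find for all $u\in\mathcal Y-c$ that
\begin{align}\label{eq:regret}
\frac1m\sum_k\bar F(z^k)^\top(z^k-u)\le\frac{\lambda}{m}\|u\|^2+W,\qquad
W=\frac{\sum_k\|\Delta^k\|^2+\|\sum_k\xi^k\|^2}{2\lambda m}+\frac1m\sum_k(\xi^k)^\top z^k .
\end{align}
By \eqref{eq:var}, and then by \eqref{eq:regret} with $u=0$,
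\begin{align*}
\E W\le\frac1{\lambda m}\sum\nolimits_k\E\|\Delta^k\|^2\le\frac{\E W+4\mathcal E}{100}.
\end{align*}
Thus $\E W\le\mathcal E/24$.

\emph{The new center.} Put $\bar z=(\E_\tau\tau)\frac1m\sum_kz^k$ and $c^+=c+\bar z\in\mathcal Y$. Strong monotonicity and \eqref{eq:philow} give, for $\tau\in[7/8,1]$,
\begin{align*}
F(c+u)^\top(\tau z^k-u)\le F(c+\tau z^k)^\top(z^k-u)+\mathcal E/7-\mu\|\tau z^k-u\|^2 .
\end{align*}
Average over $\tau$ and $k$, and use \eqref{eq:regret} and Jensen's inequality. With $W'=W+\mathcal E/7$, this gives
\begin{align}\label{eq:cert}
F(c+u)^\top(\bar z-u)\le W'+\frac{\mu}{100}\|u\|^2-\mu\|\bar z-u\|^2 .
\end{align}
At $u^*=y^*-c$ the left side vanishes and $\mu\|u^*\|^2\le4\mathcal E$. Hence $\mu\|\bar z-u^*\|^2\le W'+0.04\mathcal E$. Inserting $\|u\|^2\le3(\|u-\bar z\|^2+\|\bar z-u^*\|^2+\|u^*\|^2)$ in \eqref{eq:cert} and maximizing over $u$ gives $\Gamma(c^+)\le1.03W'+0.13\mathcal E$. Therefore
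\begin{align*}
\E[\Gamma(c^+)\mid c]\le\frac13\Big(\Gamma(c)+\frac{\mu\delta^2}{8}\Big).
\end{align*}
Starting from $c=0$, we reach $\E\Gamma\le\mu\delta^2/4$ after $O(\ln(2\bar\kappa R/\delta))$ stages, and we return the last center. Each stage makes $O(\eta^{-1}\ln(2R/h))+m$ stops, which gives the stated total.
\end{IEEEproof}

\begin{remj}
Up to logarithms, a grid of relative spacing $\eta$ costs $1/\eta$ stops and leaves $\bar\kappa\eta^2$ corrective stops to be made. Balancing the two gives the exponent $1/3$. There is no conflict with Part 1) of Theorem \ref{thm:lower}, since Theorem \ref{thm:random} uses both full monotonicity and randomization. We do not know whether either of them alone improves on the square root.
\end{remj}

\section{Example}\label{sec:exam}

We illustrate the constants on the inventory game of \cite[Example~1]{tang}, with the linear storage costs replaced by unknown convex functions $C_i$ satisfying $C_i''\le2\delta_0$. Writing $y_i$ for the inventory level,
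\begin{align*}
J_i=C_i(y_i)-\delta_0y_i\Big(I_r-\sum\nolimits_jy_j\Big),\qquad F_i=C_i'(y_i)+\delta_0\Big(y_i+\sum\nolimits_jy_j-I_r\Big).
\end{align*}
We may take $\mu=\delta_0$ and $\ell=4\delta_0$. Thus $\kappa=4$ for every $N$, although the Lipschitz constant of $F$ is at least $(N+1)\mu$. By \eqref{eq:nodes}, one halving of the error bound takes $31$ stops for $N=10$ and $87$ stops for $N=10^4$. In this game the slices are affine in $y_{-i}$. Each is therefore stored as $N$ numbers, and $\tilde F_i(z)$ is simply the interpolation of two slices evaluated at $z_{-i}$.

\section{Conclusions}\label{sec:con}

We have counted the stops that scalar-output agents need for Nash equilibrium seeking with real-time gradients when the virtual layer is free. For restricted strongly monotone games with polynomially many players, the deterministic answer is $\sqrt\kappa\ln(R/\delta)$ up to a logarithmic factor, whatever the coupling strength. For strongly monotone Lipschitz games, the deterministic exponent lies between $1/8$ and $1/2$, and the randomized exponent is at most $1/3$. Determining these two exponents, allowing vector outputs, and limiting the memory are left open.

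\begin{thebibliography}{99}

\bibitem{ye} M.~Ye and G.~Hu, ``Distributed Nash equilibrium seeking by a consensus based approach,'' {\em IEEE Transactions on Automatic Control}, vol.~62, no.~9, pp.~4811--4818, 2017.

\bibitem{gadjov} D.~Gadjov and L.~Pavel, ``A passivity-based approach to Nash equilibrium seeking over networks,'' {\em IEEE Transactions on Automatic Control}, vol.~64, no.~3, pp.~1077--1092, 2019.

\bibitem{romano} A.~R. Romano and L.~Pavel, ``Dynamic NE seeking for multi-integrator networked agents with disturbance rejection,'' {\em IEEE Transactions on Control of Network Systems}, vol.~7, no.~1, pp.~129--139, 2020.

\bibitem{tang} Y.~Tang and P.~Yi, ``Nash equilibrium seeking for high-order multi-agent systems with unknown dynamics,'' arXiv:2101.02883, 2021.

\bibitem{wen} L.~Wen, Z.~Ren, G.~Zeng, L.~Wang, and A.-G. Wu, ``Nash equilibrium seeking without agent communications,'' arXiv:2612.18109, 2026.

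\bibitem{tseng} P.~Tseng, ``On linear convergence of iterative methods for the variational inequality problem,'' {\em Journal of Computational and Applied Mathematics}, vol.~60, pp.~237--252, 1995.

\bibitem{zhang} J.~Zhang, M.~Hong, and S.~Zhang, ``On lower iteration complexity bounds for the convex concave saddle point problems,'' {\em Mathematical Programming}, vol.~194, pp.~901--935, 2022.

\bibitem{lan} G.~Lan and Y.~Ouyang, ``Mirror-prox sliding methods for solving a class of monotone variational inequalities,'' arXiv:2111.00996, 2021.

\bibitem{kovalev} D.~Kovalev and E.~Borodich, ``On linear convergence in smooth convex-concave bilinearly-coupled saddle-point optimization: Lower bounds and optimal algorithms,'' arXiv:2411.14601, 2024.

\bibitem{lee} J.~Lee, E.~K. Ryu, and C.~Yun, ``Nesterov acceleration with operator decomposition,'' arXiv:2604.11105, 2026.

\bibitem{zindari} A.~Zindari, P.~Yazdkhasti, A.~Rodomanov, T.~Chavdarova, and S.~U. Stich, ``Decoupled SGDA for games with intermittent strategy communication,'' arXiv:2501.14652, 2025.

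\bibitem{luo} R.~Luo, A.~Rodomanov, and S.~U. Stich, ``Efficient gradient methods for distributed saddle problems,'' arXiv:2605.18604, 2026.

\bibitem{vershynin} R.~Vershynin, {\em High-Dimensional Probability}. Cambridge: Cambridge University Press, 2018.

\bibitem{tatarenko} T.~Tatarenko and A.~Nedi\'c, ``Fast distributed Nash equilibrium seeking in monotone games,'' arXiv:2507.11703, 2025.

\bibitem{babichenko} Y.~Babichenko, ``Query complexity of approximate Nash equilibria,'' arXiv:1306.6686, 2013.

\bibitem{guruswami} V.~Guruswami, ``Algorithmic results in list decoding,'' {\em Foundations and Trends in Theoretical Computer Science}, vol.~2, no.~2, pp.~107--195, 2007.

\bibitem{nemirovsky} A.~S. Nemirovsky and D.~B. Yudin, {\em Problem Complexity and Method Efficiency in Optimization}. New York: Wiley, 1983.

\bibitem{woodworth} B.~Woodworth and N.~Srebro, ``Tight complexity bounds for optimizing composite objectives,'' in {\em Advances in Neural Information Processing Systems}, 2016.

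\bibitem{burachik} R.~S. Burachik, C.~A. Sagastiz\'abal, and B.~F. Svaiter, ``$\varepsilon$-enlargements of maximal monotone operators: Theory and applications,'' in {\em Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods}, pp.~25--43, Dordrecht: Kluwer, 1999.

\bibitem{rakhlin} A.~Rakhlin and K.~Sridharan, ``Optimization, learning, and games with predictable sequences,'' in {\em Advances in Neural Information Processing Systems}, 2013.

\end{thebibliography}

\end{document}
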